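# EXACT CALIBRATION OF LOCAL VOLATILITY TO AMERICAN PUT PRICES: EXISTENCE FOR SMALL RATES, LOCAL CONVERGENCE OF DE-AMERICANIZATION, AND AN OBSTRUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact fitting of a local volatility to a continuum of American put prices is studied for a stock without dividends. Consider a smooth price surface on a compact rectangle of positive maturities and strikes that satisfies the static no-arbitrage inequalities strictly. It is proved to be generated by a smooth local volatility whenever the interest rate is below a threshold depending on the surface. For an arbitrary positive rate, the same is proved for smooth surfaces close to that of a smooth model, on compact sets of quotes for which immediate exercise is not optimal. In both cases the volatility is the limit of an iterated de-Americanization scheme, which converges geometrically with all derivatives. Some restriction is necessary: an inequality between three put prices holds for every smooth local volatility and, at every positive rate, fails for a mixture of two time-dependent Black–Scholes models.

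**Key words.** American options, local volatility, inverse problem, parabolic free boundary problem, exact calibration, de-Americanization

**AMS subject classifications.** 35R30, 35R35, 60G40, 91G20

## 1. Introduction

An American put allows its holder to sell a stock for the strike $K$ at any time up to the maturity $T$. In a local volatility model with interest rate $r$ and no dividends, the stock follows

$$dS_t=rS_t\,dt+\sigma(t,S_t)S_t\,dW_t,\qquad S_0=1, \tag{1.1}$$

under the pricing measure, and the put is worth

$$P(T,K)=\sup_{\tau\le T}\mathbb E\big[e^{-r\tau}(K-S_\tau)^+\big]. \tag{1.2}$$

Calibration means finding $\sigma$ from $P$. In any martingale model, $P$ is nondecreasing in $T$, is convex in $K$, and lies between $(K-1)^+$ and $K$. The strict form of these restrictions is

$$P_T>0,\qquad P_{KK}>0,\qquad P>(K-1)^+,\qquad P/K<P_K<1. \tag{1.3}$$

For $r=0$ early exercise has no value, and Dupire's formula $\sigma^2=2P_T/(K^2P_{KK})$ solves the problem [11]. Likewise, the European prices of a stochastic volatility model are reproduced by a local volatility [14]. No such formula is known for (1.2) with $r>0$.

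Most work on American data uses least squares. Achdou [1] and Achdou and Pironneau [2] study the variational inequality, its sensitivity, and optimality conditions. Hintermüller and Tber [16] obtain C-stationarity for distributed observations and name calibration to many strikes and maturities as the next goal. These formulations have minimizers, but they leave open whether the misfit can vanish.

Exact calibration is understood for perpetual options in time-homogeneous models, through Alfonsi and Jourdain [3] and Ekström and Hobson [12]. Cox and Hoeggerl [8] treat one maturity in general martingale models. For a surface of finite maturities, De Marco and Henry-Labordère [10] give an approximate procedure. Market practice is *de-Americanization*: one subtracts an estimate of the early exercise premium and calibrates to the resulting European prices. Burkovska et al. [6] test this method numerically and point out that it has no theoretical error control.

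In this paper we address the existence question. We iterate de-Americanization, recomputing the premium in the current local volatility model, and prove the following.

1. Every smooth surface satisfying (1.3) on a compact rectangle in $(0,\infty)^2$ is reproduced exactly by a smooth local volatility, for all rates below a threshold depending on the surface (Theorem 6.4).
2. At any rate $r>0$, every smooth surface sufficiently close to that of a smooth model is reproduced exactly on a compact set of quotes for which immediate exercise is not optimal (Theorem 6.2).
3. In both cases the iteration converges with all derivatives. Its asymptotic factor is at most the largest probability that a path conditioned to end at the strike is exercised early. This probability is less than one.
4. At every rate $r>0$, some arbitrage-free prices lie at a positive distance from all smooth local volatility prices (Theorem 7.1). Thus the threshold in the first statement must depend on the surface.

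We know of no earlier existence theorem for exact calibration to a continuum of strikes and finite maturities in the presence of early exercise.

Our approach takes the European price surface, rather than $\sigma$, as the unknown. In this variable the derivative of the premium is a multiplication operator plus a Volterra operator of order zero. So the iteration loses no derivatives, although each step differentiates twice. Proving this requires estimates of all orders for the exercise boundary, up to expiry and uniformly as $r\to0$. For earlier results on its regularity see [1, 9]. We borrow directional monotonicity from the obstacle problem [7], the bootstrap of Schaeffer [21], and the telescoping argument of Meyer [20]. The counterexample uses the value of early information about future volatility, an effect emphasized by Hobson and Neuberger [18].

Section 2 contains the estimates for the forward model, and section 3 states the iteration. The state and the adjoint state are differentiated with respect to maturity and strike in section 4. The premium is linearized in section 5. Section 6 contains the existence theorems and section 7 the obstruction. Section 8 describes what remains open.

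## 2. Forward model

Put $x=\log S$, $k=\log K$, and $a=\sigma^2/2$. Let $\mathcal A$ be the set of smooth functions $a(t,x)$ on $\mathbb R^2$ that are bounded with all derivatives and satisfy $\inf a>0$. Negative times are included only for convenience. We write

$$D=\partial_x^2-\partial_x,\qquad \mathcal L=aD+r\partial_x-r.$$

The discounted transition density of $X=\log S$ is $q(t,x;t',x')$, and $p_a(t,x)=q(0,0;t,x)$.

For fixed $(T,k)$ we also use the variables $s=T-t$ and $y=x-k$, in which the coefficient is $\alpha(s,y)=a(T-s,k+y)$. Let $V(s,y)$ be the put value divided by $K$, and set $u=V-1+e^y$. The function $u$ is continuous, belongs to $W^{1,2}_{p,\mathrm{loc}}$ for $s>0$ and all finite $p$, and solves

$$u_s-\mathcal Lu=-r\,1_{\{u>0\}},\qquad u\ge0,\qquad u(0,y)=(e^y-1)^+; \tag{2.1}$$

see [1, 5]. The put value is convex in $S$ [13, 17]. Hence

$$\Gamma:=Du\ge0,\qquad (e^y-1)^+\le u\le u_y\le e^y.$$

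In particular, $\{u>0\}=\{y>b(s)\}$. In the original variables the exercise boundary is $B(t)=k+b(T-t)$.

Orders of derivatives and Hölder spaces are parabolic: the variables $t,s,T$ count twice. We consider coefficients oscillating at a frequency $\lambda\ge1$:

$$a\in\mathcal A,\qquad a\ge\underline a>0,\qquad |\partial^\kappa a|\le C_\kappa\lambda^{(|\kappa|-d)^+}\quad\text{for all }\kappa. \tag{A1}$$

Here $d\ge10$ is an absolute integer, fixed in Lemma 2.3. Throughout, $0<r\le\bar r$ and $0<s\le\bar s$. Unless stated otherwise, constants $c,C>0$ do not depend on $r,\lambda,T,k$. Each estimate uses only finitely many of the $C_\kappa$.

**LEMMA 2.1.** *Under* (A1), *for $s=t'-t$ and $j\le2$,*

$$q\ge cs^{-1/2}e^{-C(x-x')^2/s},\qquad |\partial_{x'}^jq|\le Cs^{-(1+j)/2}e^{-c(x-x')^2/s}, \tag{2.2}$$

$$|\partial_x\log q|^2+|\partial_{x'}\log q|^2+|\partial_t\log q|\le C\big(s^{-1}+(x-x')^2s^{-2}\big). \tag{2.3}$$

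*Proof.* The bounds (2.2) are classical [4, 19]. For (2.3) we use Hamilton's argument [15].

In either pair of variables, $v=q$ solves an equation $Hv=b_0v$, where $H=\partial_s-\alpha\partial_y^2-b_1\partial_y$ and the coefficients are bounded with their first derivatives. Then $H(\sqrt\alpha\,v_y)$ is a combination of $v_y$ and $v$ with bounded coefficients. By convexity of $(\xi,v)\mapsto\xi^2/v$, the function $J=\alpha v_y^2/v$ satisfies $HJ\le C(J+v)$. If $ev\le M$, then also

$$H\big(v\log(M/v)\big)\ge J-Cv\log(M/v).$$

Apply the maximum principle on $[s/2,s]$ with $M=Cs^{-1/2}$, multiplying $J$ by the elapsed time. This gives $sJ\le Cv\log(M/v)$, and (2.2) yields the two spatial bounds.

Together with Harnack's inequality, they show that $v\le Cv(s,y)$ on the backward cylinder at $(s,y)$ of radius $cs/(\sqrt s+|x-x'|)$. Interior estimates then bound the time derivative. $\square$

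Define

$$L(s)=\log\Big(e+\frac1{r^2s}\Big),\qquad h(s,y)=\sqrt s\;q(T-s,k+y;T,k).$$

The function $sL(s)$ is increasing, and $(\partial_s-\mathcal L)h\ge0$.

**LEMMA 2.2.** *Under* (A1), *$b$ is locally Lipschitz, and for some $c_1>0$*

$$2c_1\sqrt{sL}\le-b(s)\le C\sqrt{sL},\qquad |b'(s)|\le C\sqrt{L/s}. \tag{2.4}$$

*Proof.* Let $u^E$ be the European call value divided by $K$. The early exercise premium per unit strike lies in $[0,1-e^{-rs}]$. Put–call parity and (2.2) therefore give

$$u^E-rs\le u\le u^E,\qquad c\sqrt s\,e^{-Cy^2/s}\le u^E\le C\sqrt s\,e^{-cy^2/s}\quad(y\le0). \tag{2.5}$$

If $r^2s$ is small, then $u>0$ for $|y|\le c\sqrt{sL}$. Otherwise $s\ge c$ and $L\le C$, and $b\le-c$ follows from $u(s,0)\ge c$ and $u_y\le e^y$.

Conversely, let $u(s_0,y_0)>0$ with $y_0<0$. For small $c$, the function $u-cr((y-y_0)^2+s_0-s)$ is a subsolution on the part of $\{u>0\}$ inside the backward cylinder of radius $\sqrt{s_0}/2$. So $u\ge crs_0$ somewhere in that cylinder, and (2.5) gives $|y_0|\le C\sqrt{s_0L(s_0)}$.

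For the Lipschitz bound put $z=\int_0^y\alpha^{-1/2}\,dy'$. Denote the solution and its boundary in this variable by $U$ and $\zeta$. Then

$$U_s=U_{zz}+\beta U_z-rU-r1_{\{U>0\}},\qquad |\beta|+|\beta_s|\le C(1+|z|),\quad|\beta_z|\le C.$$

Take $R=C\sqrt{L(\bar s)}\ge1$ so that $\zeta>-R$. Take $z_1>0$ so small that $2U-zU_z>0$ for $s=0$ and $0<z\le z_1$. Near $z=z_1$, the function $U$ has bounded first and second derivatives down to $s=0$, and $U_z\ge c$.

For small $\varepsilon>0$ and $\mu=1-\varepsilon$, set

$$U_1=\mu^{-2}U\big(\mu^2s,\ \mu z+\varepsilon R(e^{Ms}-1)\big),\qquad U_2=U\big(s+\varepsilon,\ z+\varepsilon MRe^{Ms}\big).$$

If $M$ is large, the time derivative of each shift exceeds the change in $\beta$ on $[-R,z_1]$. Since $U,U_z\ge0$, both functions are supersolutions there.

They also dominate $U$ on the parabolic boundary. At $z=-R$ this is clear. At $s=0$ it follows for $U_1$ from the choice of $z_1$, and for $U_2$ from $u\ge(e^y-1)^+$. At $z=z_1$, their $\varepsilon$-derivatives at $\varepsilon=0$ are

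$$2U-zU_z-2sU_s+R(e^{Ms}-1)U_z\quad\text{and}\quad U_s+MRe^{Ms}U_z,$$

which are positive for large $M$.

By comparison, $U\le U_1$ and $U\le U_2$. Hence

$$\zeta(\mu^2s)\le\zeta(s)+\varepsilon(|\zeta(s)|+CRs),\qquad \zeta(s+\varepsilon)\le\zeta(s)+CR\varepsilon.$$

As $R\le C\sqrt{L/s}$, the bound for $b'$ follows. $\square$

Let $\ell=c_0s/(\sqrt{sL}+|y|)$ with $c_0$ small. The *cell* at a point $(s,y)$ with $y\ge b(s)$ is

$$\{(s',y'):\ |s'-s|\le\ell^2,\ |y'-y|\le\ell,\ y'\ge b(s')\}.$$

By (2.3), the quantities $s,\ell,h$ vary only by bounded factors on a cell and its neighbors. We fix $\gamma=1/2$ and write $|\cdot|_{m+\gamma}$ for the Hölder norm on a cell after dilation to unit size.

The notation $F\lesssim F'$ means

$$F\le C_\varepsilon(rsh)^{-\varepsilon}F'\qquad\text{for every }\varepsilon>0.$$

It absorbs all powers of $L$ and $|y|/\sqrt s$. In particular, $\ell^{-1}\lesssim s^{-1/2}$.

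**LEMMA 2.3.** *Under* (A1), *with $d$ large enough, $b$ is smooth and $u$ is smooth on $\{y\ge b\}$. On the boundary,*

$$u=u_y=u_s=0,\qquad \alpha\Gamma=r,\qquad cr\sqrt s/L\le h\le Cr\sqrt s\,L. \tag{2.6}$$

*For all $m\ge0$, on boundary cells at time $s_0$ and on all cells, respectively,*

$$|b-b(s_0)|_{m+2+\gamma}\le C\ell\lambda^{(m-1)^+},\qquad |\Gamma|_{m+\gamma}\lesssim s^{-1/2}h\,\lambda^{(m-1)^+}. \tag{2.7}$$

*Proof.* Dilate about a boundary point at a scale $\rho\le\ell$, and divide $u$ by $r\rho^2$. By (2.4) the boundary has bounded slope. The rescaled solution is nonnegative, has a bounded right-hand side, and vanishes on the boundary at all times. By Harnack's inequality it is bounded on a cylinder of fixed size.

Flattening the boundary adds a bounded drift. Now $u_y$ solves a linear equation with zero boundary values, so $W^{1,2}_p$ estimates make $u_{yy}$ Hölder continuous up to the boundary. The same then holds for $u_s$. Differentiating $u(s,b(s))=0$ gives $u_s=0$, and hence $\alpha\Gamma=r$, on the boundary.

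Next, $u_s$ solves $(\partial_s-\mathcal L)u_s=\alpha_s\Gamma$ with zero boundary values. Thus $u_{sy}$ is Hölder continuous, and differentiating $u_y(s,b(s))=0$ gives $b'=-\alpha u_{sy}/r$. If $b'$ and $\Gamma$ belong to $C^{m+\gamma}$, Schauder estimates give $u_s\in C^{m+2+\gamma}$. Then $b'$ and $\Gamma$ belong to $C^{m+1+\gamma}$. This yields bounds of every order, each depending on finitely many derivatives of the rescaled coefficient.

Fix $d$ so that derivatives up to order $d$ suffice for $m\le3$. Taking $\rho=\ell$ gives $u(s,b+c\ell)\ge c'r\ell^2$. The maximum principle on the two half-lines, with the supersolution $\sqrt s\,h$, gives

$$u\le u^E\le C\sqrt s\,h\quad(y\le0),\qquad V\le C\sqrt s\,h\quad(y\ge0). \tag{2.8}$$

Since $u$ increases in $y$, it follows that $h\ge cr\sqrt s/L$ on $b\le y\le0$. On the boundary, (2.3) and (2.5) give $c\ell^2s^{-1/2}h\le u^E\le rs$. This proves (2.6).

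Use the boundary estimates within distance $\rho$ of the boundary, and (2.8) with interior estimates elsewhere. The choice $\rho=\ell$ gives (2.7) for $m\le3$ with no power of $\lambda$. The choice $\rho=\ell/\lambda$ gives it for every $m$ with the power $\lambda^{m+3}$. Interpolating between the orders $3$ and $N$ gives the exponent $(N+3)(m-3)/(N-3)$, which is at most $m-1$ for large $N$. $\square$

## 3. Fixed-point formulation

Let $A[a](T,k)$ and $E[a](T,k)$ be the American and European put prices per unit strike. The premium is $\Pi[a]=A[a]-E[a]$. Dupire's equation reads

$$\mathcal M_aE[a]=0,\qquad \mathcal M_av:=v_t+rv_x+rv-a(v_{xx}+v_x),$$

and $E[a]_{xx}+E[a]_x=p_a$.

Fix a reference coefficient $a_0\in\mathcal A$ and a compact set $Q\subset(0,\infty)\times\mathbb R$ of quoted pairs $(T,k)$. Choose $\chi\in C_c^\infty((0,\infty)\times\mathbb R)$ with $0\le\chi\le1$ and $\chi=1$ on $Q$. Let $\Omega$ be a compact neighborhood of $\operatorname{supp}\chi$ in $\{t>0\}$.

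For a small smooth function $g$ supported in $\Omega$, define

$$a[g]=a_0+\frac{\mathcal M_{a_0}g}{p_{a_0}+g_{xx}+g_x}. \tag{3.1}$$

Then $a[g]\in\mathcal A$ and $\mathcal M_{a[g]}(E[a_0]+g)=0$. Uniqueness of bounded solutions gives $E[a[g]]=E[a_0]+g$. Differentiating the equation gives

$$\frac d{d\tau}a[g+\tau v]\Big|_{\tau=0}=\frac{\mathcal M_av}{p_a},\qquad a=a[g]. \tag{3.2}$$

Let $A^{\rm obs}$ be the observed price per unit strike, extended smoothly to $\Omega$.

**Algorithm.** Set $g_0=0$. For $i=0,1,\dots$, perform the following steps.

1. Compute $a_i=a[g_i]$ from (3.1).
2. Compute the premium $\Pi[a_i]$.
3. Set $g_{i+1}=\chi\,(A^{\rm obs}-\Pi[a_i]-E[a_0])$.

At a fixed point $g$ we have $A[a[g]]=A^{\rm obs}$ on $Q$. We write the iteration as

$$g_{i+1}=f+G(g_i),\qquad f=\chi(A^{\rm obs}-A[a_0]),\qquad G(g)=\chi\big(\Pi[a_0]-\Pi[a[g]]\big). \tag{3.3}$$

Call a smooth $g$ supported in $\Omega$ *small* if $|\partial^\kappa g|\le\varepsilon_1$ for $|\kappa|\le d+2$. Call it *$\lambda$-admissible* if, in addition,

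$$|\partial^\kappa g|\le C'_\kappa\lambda^{|\kappa|-d-2}\qquad(|\kappa|>d+2).$$

The sequence $C'_\kappa$ is fixed by the smoothing operators in section 6. For sufficiently small $\varepsilon_1$, Leibniz's rule shows that $a[g]$ then satisfies (A1). Estimates containing no power of $\lambda$ hold for all small $g$, since finitely many of the additional bounds can always be met by increasing $\lambda$.

In sections 4, 5, and 6.1 we assume that the initial spot stays away from the exercise region. Precisely, for some $\rho_0$ with $0<2\rho_0<\min_\Omega T$,

$$B(t)\le-\rho_0\quad\text{for }|t|\le\rho_0,\ (T,k)\in\Omega,\text{ and }a=a[g]\text{ with }g\text{ small}. \tag{A2}$$

Constants may now also depend on $a_0,\chi,\Omega,\rho_0$. Assumption (A2) is verified in the proofs of both existence theorems.

## 4. Sensitivity of the state and the adjoint state

We first record a linear estimate. Let $w_s-\mathcal Lw=F$ for $y>b$, with $w=H$ on $y=b$. Let $M$ be a weight that varies by bounded factors on cells, and let $e\in\{0,1\}$. Suppose that on all cells and for all $m$

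$$|w|\lesssim M,\qquad s|F|_{m+\gamma}+|H|_{m+2+\gamma}\lesssim M\lambda^{(m-e)^+}.$$

Then

$$|w|_{m+2+\gamma}\lesssim M\lambda^{(m-e)^+}. \tag{4.1}$$

Indeed, after dilation and flattening, (2.7) bounds the coefficients in $C^{m+\gamma}$ by $C\lambda^{(m-1)^+}$. The case $m=0$ is the usual Schauder estimate [19]. For larger $m$, freeze the coefficients and use

$$|FF'|_{m+\gamma}\le C\big(|F|_{m+\gamma}\sup|F'|+|F'|_{m+\gamma}\sup|F|\big).$$

The high norm of the coefficients then enters linearly, multiplied by $|w|_{2+\gamma}$. By the chain rule and (2.7), flattening and taking boundary traces preserve bounds of this form.

Below, $\theta=(T,k)$. The symbol $\partial^\nu$ denotes a $\theta$-derivative at fixed $(s,y)$, and $\partial$ is either $\partial_T$ or $\partial_k$.

**PROPOSITION 4.1.** *Under* (A1), *the boundary $b$ and the restriction of $u$ to $\{y\ge b\}$ are smooth in all variables, including $\theta$. The function $w=\partial u$ satisfies*

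$$w_s-\mathcal Lw=(\partial\alpha)\Gamma,\qquad w|_{y=b}=w|_{s=0}=0,\qquad \partial b=-\frac{\alpha w_y}{r}\Big|_{y=b}. \tag{4.2}$$

*For all $\nu$ and $m$,*

$$|\partial^\nu w|_{m+2+\gamma}\lesssim\sqrt s\,h\,\lambda^{(|\nu|+m-1)^+},\qquad |\partial^\nu\partial b|_{m+2+\gamma}\lesssim\sqrt s\,\lambda^{|\nu|+m}. \tag{4.3}$$

*Formula* (4.2) *also holds for the derivative along a family $a[g+\tau v]$.*

*Proof.* (1) *The first derivative.* Constants in this step may depend on $r$ and $\lambda$. Let $\tilde u,\tilde b$ correspond to a parameter increment $\delta$. Since $\Gamma\le Cs^{-2/3}$, comparison in (2.1) gives $|\tilde u-u|\le C|\delta|s^{1/3}$.

On $\{y\ge\max(b,\tilde b)\}$ both solutions are smooth. Interpolation with their third derivatives gives $|\tilde u_y-u_y|\le C|\delta|^{2/3}$ there, locally uniformly in $s>0$. By (2.6) and convexity, $u_y\ge c\min(y-b,1)$, again locally uniformly in $s$. Hence $|\tilde b-b|\le C|\delta|^{2/3}$.

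The quotient $(\tilde u-u)/\delta$ is therefore $O(|\delta|^{1/3})$ on the lateral boundary of the common domain. By the maximum principle it converges to the solution $w$ of the linear problem in (4.2), and $|w|\le Cs^{1/3}$.

Uniqueness and Schauder estimates show that $w$ and its $(s,y)$-derivatives are continuous in the parameter up to the boundary. Differentiate the level curves $\{u_y=\varepsilon\}$ with respect to the parameter and let $\varepsilon\downarrow0$. This gives the formula for $\partial b$.

(2) *The estimates.* For $\varepsilon<1/4$, the barrier $\Phi=r^{-\varepsilon}s^{1/2-\varepsilon}h^{1-\varepsilon}$ satisfies

$$(\partial_s-\mathcal L)\Phi\ge\Phi/(4s).$$

Put $M=\sqrt s\,h$. By (2.7) and this barrier, $|w|\lesssim M$. Then (4.1) with $e=1$ proves the first bound in (4.3) for $\nu=0$.

We use induction on the number of differentiations. For $\nu\ne0$, the function $w_\nu=\partial^\nu w$ has the source

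$$F_\nu=\partial^\nu\big((\partial\alpha)\Gamma\big)+\sum_{\mu<\nu}\binom\nu\mu(\partial^{\nu-\mu}\alpha)\,Dw_\mu .$$

Its boundary value $H_\nu$ is found by differentiating $w|_{y=b}=0$. It is a linear combination of terms

$$(\partial_y^jw_\mu)\big|_{y=b}\ \prod_{l=1}^j\partial^{\nu_l}b,\qquad j\ge1,\quad \nu_l\neq0,\quad \mu+\sum_l\nu_l=\nu. \tag{4.4}$$

All factors have been estimated at earlier stages. The $j$ spatial derivatives cost $\ell^{-j}$, and the product supplies $s^{j/2}$. In the norm $|\cdot|_{m+2+\gamma}$, the exponent of $\lambda$ is at most

$$(|\mu|+j-1)+\sum_l(|\nu_l|-1)+m=|\nu|+m-1.$$

Consequently

$$s|F_\nu|_{m+\gamma}+|H_\nu|_{m+2+\gamma}\lesssim M\lambda^{|\nu|+m-1}.$$

The barrier gives $|w_\nu|\lesssim M\lambda^{|\nu|-1}$, and (4.1) with $e=0$ gives the first bound in (4.3).

For the second bound, including the case $\nu=0$, apply $\partial^\nu$ to the last formula in (4.2). The resulting terms have the form (4.4), with $j\ge0$ and with $w$ replaced by $\alpha w_y/r$. They are $\lesssim M(r\ell)^{-1}\lambda^{|\nu|+m}$. By (2.6), $M/(r\ell)\lesssim\sqrt s$ on the boundary.

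(3) *Existence of the derivatives in the induction.* Suppose that $w_\nu$ has been constructed. Its data $F_\nu,H_\nu$ and the boundary $b$ are $C^1$ in $\theta$ by the earlier stages.

Form a difference quotient of $w_\nu$ on the common domain, as in (1). Its source is $O(s^{-2/3})$ and its lateral values are $O(s^{1/3})$. Both converge to the differentiated data, locally uniformly in $s>0$. The maximum principle shows that the quotient is $O(s^{1/3})$ and converges to the solution of the differentiated problem. Continuity in $\theta$ follows as in (1). Formula (4.2) then supplies the next derivative of $b$. $\square$

The adjoint state $p(t,x)$ is the discounted density of $X$, started at $(0,0)$ and killed at $B$. It solves the forward equation for $x>B(t)$, vanishes on $B$, and satisfies $0\le p\le p_a$.

**PROPOSITION 4.2.** *Let $g$ be $\lambda$-admissible, $a=a[g]$, and $(T,k)\in\Omega$. Outside the square $|t|,|x|<\rho_0$,*

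$$|\partial^\nu p|_{m+2+\gamma}\lesssim\lambda^{(|\nu|+m-1)^+}. \tag{4.5}$$

*Proof.* Take a cutoff $\varphi$ supported in that square and equal to one near the origin. There $p_a=p_{a_0}$, and by (A2) the square does not meet $B$. Extend $w=p-\varphi p_{a_0}$ by zero to $t\le0$. It vanishes on the boundary and satisfies

$$-w_s-(\alpha w)_{yy}-((\alpha-r)w)_y+rw=F(T-s,k+y).$$

Here $F$ is smooth, is supported in the square, and does not depend on $g$.

Repeat steps (2) and (3) of the preceding proof in the direction of decreasing $s$. Use $M=1$, cells of size $c\sqrt{s/L}$ for all $y$, and the barrier $(rs)^{-\varepsilon}e^{-Cs}$. The required bounds for $b$ are already given by (4.3). $\square$

## 5. Linearization of the premium

In this section $g$ is $\lambda$-admissible and $a=a[g]$. Put $\pi=p/p_a$. This is the probability that the path has not met $B$, conditional on $X_t=x$.

Estimates for $\pi$ are understood on a fixed compact neighborhood of $\Omega$ in $\{t>\rho_0\}$. There $p_a\ge c$, and interior estimates as in (4.1) give $|\partial^\kappa p_a|\le C\lambda^{(|\kappa|-2)^+}$. The letter $\eta$ denotes a small positive exponent, independent of $r$ and $\lambda$, which may be decreased finitely many times.

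**LEMMA 5.1.** *For $y\ge-c_1\sqrt{sL}$,*

$$1-\pi\le Cr^{2\eta},\qquad \sqrt s\,|\pi_x|+s|\pi_{xx}|+s|\pi_t|\le C(r^2s)^\eta. \tag{5.1}$$

*Proof.* The discounted density of the exercise time is $\mu(t)=(ap_x)(t,B(t))$. By (4.5), $\mu\lesssim s^{-1/2}$. The strong Markov property gives

$$(p_a-p)(t,x)=\int_0^t\mu(t')\,q(t',B(t');t,x)\,dt'. \tag{5.2}$$

Let $s'=T-t'$. By (2.4), we have $x-B(t')\ge c_1\sqrt{s'L(s')}$, while $t-t'\le s'$. Hence (2.2) gives

$$|\partial_x^jq(t',B(t');t,x)|\le Cs'^{-(1+j)/2}(r^2s')^{2\eta},\qquad j\le2.$$

It follows that

$$|\partial_x^j(p_a-p)|\le C\int_s^{\bar s}s'^{-1-j/2}(r^2s')^\eta\,ds'.$$

The forward equation bounds the time derivative. Division by $p_a$ proves (5.1). $\square$

By (5.1), the limit

$$\omega(T,k)=1-\lim_{t\uparrow T}\pi(t,k)\in[0,1]$$

exists. By (5.2), it is the probability of exercise before $T$, conditional on $S_T=K$. We can now identify the derivative of the premium.

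**PROPOSITION 5.2.** *For smooth $v$ supported in $\Omega$, we have on $\operatorname{supp}\chi$*

$$\frac d{d\tau}\Pi\big[a[g+\tau v]\big]\Big|_{\tau=0}=-\omega v+\mathcal Wv, \tag{5.3}$$

*where $\mathcal W$ is linear and*

$$|\partial^\nu\omega|\le Cr^\eta\lambda^{|\nu|}. \tag{5.4}$$

*If $\Lambda\ge0$ and $|\partial^\kappa(e^{-\Lambda t}v)|\le M\lambda^{|\kappa|}$ for $|\kappa|\le N$, then*

$$|\partial^\nu(e^{-\Lambda T}\mathcal Wv)|\le Cr^\eta(1+\Lambda)^{-\eta}M\lambda^{|\nu|},\qquad|\nu|\le N, \tag{5.5}$$

*with $C$ independent of $\Lambda$.*

*Proof.* By (3.2), (4.2), and the Feynman–Kac formula, the derivative of the American price is

$$\int_0^T\!\!\int_{B(t)}^\infty(\mathcal M_av)\,\Gamma\pi\,dx\,dt.$$

Applying $D$ to (2.1) shows that $\mathcal M_a^*\Gamma=0$ for $x>B$, where

$$\mathcal M_a^*\phi=-\phi_t-r\phi_x+r\phi-(a\phi)_{xx}+(a\phi)_x.$$

Integrate by parts over $t<T-\delta$. On $B$ we have $\pi=0$ and $a\Gamma=r$.

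The term at $t=T-\delta$ tends to $(1-\omega)v(T,k)$. Indeed, $e^{-y}\Gamma=(e^{-y}u_y)_y$ is a probability density. By (2.7), its mass outside $|y|\le c_1\sqrt{sL}$ tends to zero. On that interval, $\pi\to1-\omega$ uniformly by (5.1).

The derivative of the European price is $v$. We obtain (5.3) with

$$\mathcal Wv=\int_0^T\!\!\int_{B(t)}^\infty v\,\mathcal K\,dx\,dt-r\int_0^T(v\pi_x)(t,B(t))\,dt, \tag{5.6}$$

$$\mathcal K=-\Gamma(\pi_t+a\pi_{xx})-2(a\Gamma)_x\pi_x+(a-r)\Gamma\pi_x.$$

We may multiply both kernels by a fixed cutoff equal to one on $\Omega$, so that the bounds for $\pi$ apply on their support.

For $y\ge-c_1\sqrt{sL}$, use (2.7) and (5.1). For smaller $y$, use (2.7), (4.5), and $h^{1/2}\le C(r^2s)^{2\eta}$. In both regions,

$$|\mathcal K|\le Cs^{-3/2}(r^2s)^\eta e^{-cy^2/s}. \tag{5.7}$$

Now write $y=b(s)+z$ and differentiate in $\theta$ at fixed $(s,z)$. The chain rule, (2.4), (2.7), (4.3), and (4.5) give

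$$|\partial_\theta^\nu\mathcal K|\le C_\varepsilon(rs)^{-\varepsilon}s^{-3/2}e^{-cz^2/(sL)}\lambda^{|\nu|}.$$

Interpolate this with (5.7) on parameter rectangles with sides $c\lambda^{-2}$ and $c\lambda^{-1}$. With sufficiently many derivatives, the interpolation retains at least half of the exponent in (5.7). After decreasing $\eta$,

$$\int_0^\infty|\partial_\theta^\nu\mathcal K|\,dz+r\big|\partial_\theta^\nu(\pi_x|_{z=0})\big|\le Cs^{-1}(r^2s)^\eta\lambda^{|\nu|}. \tag{5.8}$$

The second term needs no interpolation, because it is $\lesssim rs^{-1/2}\lambda^{|\nu|}$.

In the variables $(s,z)$, the argument of $v$ in (5.6) is $(T-s,k+b(s)+z)$. Its $\theta$-derivatives are controlled by (4.3). The exponential weight multiplies the kernels by $e^{-\Lambda s}$, which does not depend on $\theta$. Integrating (5.8) in $s$ therefore proves (5.5).

Finally, for a small fixed $s_1$,

$$\omega=1-\pi(T-s_1,k)-\int_0^{s_1}\pi_t(T-s,k)\,ds.$$

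The same interpolation, now between (5.1) and (4.5), proves (5.4). $\square$

**LEMMA 5.3.** *Fix $r>0$. Then $\omega<1$ on $\Omega$. Moreover, the map $a[g]\mapsto\omega$, for small $g$, is uniformly continuous in the supremum norms.*

*Proof.* Start $X$ at $(T-\delta,x_1)$ with $|x_1-k|\le\sqrt\delta$, and let $\tau$ be its exercise time. Suppose that $T-s\le\tau<T$. By (2.4), the conditional probability that $|X_T-k|\le C\sqrt{sL(s)}$ is then at least $1/2$. The density of $X_T$ is at most $C\delta^{-1/2}$. Thus

$$\mathbb P(T-s\le\tau<T)\le C\sqrt{sL(s)/\delta}.$$

By (2.6), $q(\tau,B(\tau);T,k)\le CL(T-\tau)$. Summing over dyadic values of $s$ gives

$$\mathbb E\big[q(\tau,B(\tau);T,k);\ \tau<T\big]\le CL(\delta)^{3/2}.$$

On the other hand, $q(T-\delta,x_1;T,k)\ge c\delta^{-1/2}$. For small $\delta$, the bridge from $(T-\delta,x_1)$ to $(T,k)$ therefore avoids $B$ before $T$ with probability at least $1/2$. Since $p(T-\delta,x_1)>0$, the Markov property gives $\omega<1$.

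By (5.1), the limit defining $\omega$ is uniform over small $g$. It remains to prove uniform continuity of $\pi(T-s,k)$ for fixed $s>0$.

If two such coefficients are uniformly close, they are close in $C^2$ by interpolation. Their solutions $u$ are close by comparison. Their boundaries are close away from expiry, because $u$ grows quadratically from the boundary. By (4.5), the difference of the adjoint states has a small source and small lateral values on the common domain. The maximum principle shows that it is small. The same argument applies to $p_a$. $\square$

## 6. Exact calibration

### 6.1. Estimates without loss of derivatives

For noninteger $n'>0$, let $\|\cdot\|_{n'}$ be the parabolic Hölder norm on $\mathbb R^2$, taken as the supremum norm plus the seminorms of top order. Fix $n=d+5/2$, and set

$$\mathcal B=\{g\in C^\infty:\ \operatorname{supp}g\subset\operatorname{supp}\chi,\ \|g\|_n\le\varepsilon_0\}.$$

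Here $\varepsilon_0$ is chosen so that $|\partial^\kappa g|\le\varepsilon_1/2$ on $\mathcal B$ for $|\kappa|\le d+2$.

Let $J_j$ be convolution at parabolic scale $2^{-j}$ with a Schwartz kernel whose Fourier transform equals one near zero. We use the standard dyadic description of Hölder spaces:

$$|\partial^\kappa(J_{j+1}-J_j)g|\le C_\kappa2^{j(|\kappa|-n')}\|g\|_{n'}, \tag{6.1}$$

$$|\partial^\kappa F_j|\le M2^{j(|\kappa|-n')}\ \ (|\kappa|\le n'+2)\quad\Longrightarrow\quad\Big\|\sum_{j\ge0}F_j\Big\|_{n'}\le CM. \tag{6.2}$$

**LEMMA 6.1.** *Suppose that $\chi\omega\le\vartheta_0$ for all small $g$, and let $\vartheta>\vartheta_0$.*

(i) *For some $\Lambda$ and all $g,\tilde g\in\mathcal B$,*

$$\sup e^{-\Lambda t}|G(g)-G(\tilde g)|\le\vartheta\sup e^{-\Lambda t}|g-\tilde g|.$$

(ii) *For each noninteger $n'\ge n$ there are $\Lambda$ and $C$, possibly depending on $r$, such that*

$$\|e^{-\Lambda t}G(g)\|_{n'}\le\vartheta\|e^{-\Lambda t}g\|_{n'}+C\sup|g|\qquad(g\in\mathcal B).$$

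(iii) *With $C$ independent of $r$, we have $\|G(g)\|_n\le Cr^\eta\|g\|_n$ on $\mathcal B$.*

*Proof.* (i) Integrate (5.3) along the segment from $g$ to $\tilde g$. Then use (5.5) with $N=0$ and $\Lambda$ large.

(ii) Choose $\varphi\in C_c^\infty$ supported in $\Omega$ and equal to one on $\operatorname{supp}\chi$. Set

$$g^j=\varphi e^{\Lambda t}J_j(e^{-\Lambda t}g),\qquad v_j=g^{j+1}-g^j,\qquad [F]=\|e^{-\Lambda t}F\|_{n'}.$$

For $g\in\mathcal B$ and $4^j\ge\Lambda$, we have

$$|\partial^\kappa(g^j-g)|\le C_\Lambda2^{-j/2}\quad(|\kappa|\le d+2),$$

$$|\partial^\kappa g^j|\le C'_\kappa C_\Lambda2^{j(|\kappa|-n)}\quad(|\kappa|>d+2).$$

The constants $C'_\kappa$ depend only on the kernel and on $\varphi$. These are the constants in the definition of admissibility. Thus $g^j$ is $2^j$-admissible for all $j\ge j_0(\Lambda)$.

By (6.1),

$$|\partial^\kappa(e^{-\Lambda t}v_j)|\le C2^{j(|\kappa|-n')}[g],$$

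with $C$ independent of $\Lambda$. Let $m_j$ and $\mathcal W_j$ be the averages of $\chi\omega$ and $\chi\mathcal W$ along the segment from $g^j$ to $g^{j+1}$. Telescoping and (5.3) give

$$G(g)=G(g^{j_0})+m_{j_0}(g-g^{j_0})+\sum_{j\ge j_0}(m_j-m_{j_0})v_j-\sum_{j\ge j_0}\mathcal W_jv_j. \tag{6.3}$$

Let $\varepsilon=(\vartheta-\vartheta_0)/3$. By (5.5) and (6.2), the last sum has norm at most $C(1+\Lambda)^{-\eta}[g]$. Fix $\Lambda$ so that this is at most $\varepsilon[g]$.

By Lemma 5.3, $\sup_{j\ge j_0}\sup|m_j-m_{j_0}|\to0$ as $j_0\to\infty$, uniformly on $\mathcal B$. Interpolation with (5.4) gives

$$|\partial^\nu(m_j-m_{j_0})|\le o(1)\,2^{j|\nu|}.$$

By (6.2), we can fix $j_0$ so that the first sum also has norm at most $\varepsilon[g]$.

The derivatives of $m_{j_0}$ are now bounded uniformly on $\mathcal B$, and $0\le m_{j_0}\le\vartheta_0$. Leibniz's rule and interpolation give

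$$[m_{j_0}g]\le(\vartheta_0+\varepsilon)[g]+C\sup|g|.$$

Every derivative of $g^{j_0}$ is bounded by a multiple of $\sup|g|$. Applying Proposition 5.2 along the segment from $0$ to $g^{j_0}$ gives

$$[G(g^{j_0})]+[m_{j_0}g^{j_0}]\le C\sup|g|.$$

This proves (ii).

(iii) Take $\Lambda=0$ and $j_0=j_0(0)$, which is independent of $r$. Write

$$G(g)=G(g^{j_0})+\sum_{j\ge j_0}(m_jv_j-\mathcal W_jv_j).$$

By (5.4) and (5.5), every term carries the factor $r^\eta$. The claim follows from (6.2). $\square$

### 6.2. Arbitrary interest rates

We now obtain the first existence theorem.

**THEOREM 6.2.** *Let $r>0$ and $a_0\in\mathcal A$. Suppose that $A[a_0]>(1-e^{-k})^+$ on $\operatorname{supp}\chi$. There is $\varepsilon>0$ such that, for every smooth $A^{\rm obs}$ with*

$$\|\chi(A^{\rm obs}-A[a_0])\|_n\le\varepsilon,$$

*the algorithm is well defined and converges to a coefficient $a^*\in\mathcal A$ satisfying*

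$$A[a^*]=A^{\rm obs}\quad\text{on }Q.$$

*If $\omega^*$ is the conditional exercise probability in the model $a^*$, then for every $m$*

$$\limsup_{i\to\infty}\|a_i-a^*\|_{C^m}^{1/i}\le\max(\chi\omega^*)<1. \tag{6.4}$$

*Proof.* Shrink $\Omega$ so that $u(T,-k)>0$ on $\Omega$ in the model $a_0$. Decrease $\varepsilon_1$. Continuity of $u$ in $a$ and the Lipschitz bound (2.4) then give (A2). After a further decrease, Lemma 5.3 gives $\chi\omega\le\vartheta_0<1$ for all small $g$. Choose $\vartheta\in(\vartheta_0,1)$.

Suppose that $g_0,\dots,g_i\in\mathcal B$. Then $g_{i+1}$ is smooth by Proposition 4.1. Since $G(0)=0$, Lemma 6.1(i) and (3.3) give $\sup|g_l|\le C\sup|f|$ for $l\le i+1$. Part (ii), with $n'=n$, then gives $\|g_{i+1}\|_n\le C\|f\|_n$. The constants do not depend on $i$. For small $\varepsilon$, all iterates therefore lie in $\mathcal B$.

By (i), the iterates converge uniformly to a function $g^*$. By (ii), they are bounded in every Hölder norm. Hence $g^*$ is smooth, and they converge with all derivatives. The limit is a fixed point, so $a^*=a[g^*]$ reproduces the data on $Q$.

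On the segments from $g_i$ to $g^*$, the function $\omega$ tends uniformly to $\omega^*$. For large $i$, the proof of (i) therefore gives any contraction factor greater than $\max(\chi\omega^*)$. Interpolation with arbitrarily high norms and (3.1) give (6.4). $\square$

Lemma 6.1(i) also shows that the fixed point is unique in $\mathcal B$. Moreover, the calibrated European prices depend Lipschitz continuously on $\chi A^{\rm obs}$ in the supremum norm.

### 6.3. General surfaces

For small rates no closeness to a given model is needed. The reference coefficient is constructed from the data.

**LEMMA 6.3.** *Let $P$ be smooth and satisfy* (1.3) *on a compact rectangle $R\subset(0,\infty)^2$. There is $a_0\in\mathcal A$ whose European put prices at rate zero equal $P$ on $R$.*

*Proof.* Extend $P$ to a slightly larger rectangle $R'$ on which (1.3) still holds. Let $P^0$ be a zero-rate Black–Scholes put surface with volatility so small that $P^0<P$ on $R'$. For small $\delta>0$, the function

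$$P^1=(P-\delta P^0)/(1-\delta)$$

satisfies (1.3) and exceeds $P^0$ on $R'$.

Define $\widehat P(T,\cdot)$ as the supremum of $P^0(T,\cdot)$ and of the tangent lines to $P^1(T',\cdot)$ at $K'$, over $(T',K')\in R'$ with $T'\le T$. It is convex in $K$, nondecreasing in $T$, and equal to $P^1$ on $R'$. By (1.3), the tangent lines are uniformly negative at $K=0$, and their slopes are uniformly below one. Hence $\widehat P=P^0$ for small $T$, for small $K$, and for large $K$.

Work up to a fixed horizon beyond $R'$. Choose a compactly supported cutoff $\varphi$ that vanishes on $R$ and equals one near all points where $\widehat P$ is not smooth. Let $\widehat P_\varepsilon$ be a mollification with a nonnegative kernel, and put

$$\widetilde P=\delta P^0+(1-\delta)\big(\widehat P+\varphi(\widehat P_\varepsilon-\widehat P)\big).$$

Mollification preserves monotonicity and convexity. Where $\varphi$ varies, the error tends to zero with its derivatives. It is absorbed by $\delta P^0$, whose derivatives $P^0_T$ and $P^0_{KK}$ are positive.

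For small $\varepsilon$, the surface $\widetilde P$ is thus smooth, equals $P$ on $R$, and has $\widetilde P_T,\widetilde P_{KK}>0$. The coefficient $a_0=\widetilde P_T/(K^2\widetilde P_{KK})$ is smooth and positive. It is constant for small $T$ and outside a compact range of strikes, so it extends to an element of $\mathcal A$. Dupire's equation identifies its prices with $\widetilde P$. $\square$

**THEOREM 6.4.** *Let $P$ be smooth and satisfy* (1.3) *on a compact rectangle $R\subset(0,\infty)^2$. There is $r_0>0$, depending on $P$ and $R$, such that for every $r\in(0,r_0]$ some $a^*\in\mathcal A$ has American put prices equal to $P$ on $R$. Started from the coefficient of Lemma 6.3, with the data extended by its zero-rate prices, the algorithm converges to $a^*$ and* (6.4) *holds.*

*Proof.* Let $Q$ be the image of $R$ in the variables $(T,k)$. Take $a_0$ from Lemma 6.3, and let $A^{\rm obs}$ be its zero-rate European price per unit strike.

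By (2.4), $B(t)\to-\infty$ as $r\to0$, uniformly for $|t|\le\rho_0$, $(T,k)\in\Omega$, and small $g$. So (A2) holds for small $r$, with $\rho_0$, $\varepsilon_1$, and $\varepsilon_0$ independent of $r$. By (5.4), we may also assume $\chi\omega\le1/2$.

The premium is $O(r)$, and so is the change in the European price when the rate moves from $0$ to $r$. Hence $\sup|f|\le Cr$. By Lemma 2.3 and Proposition 4.1 with $\lambda=1$, every derivative of $f$ is $O(r^{-\varepsilon})$ for every $\varepsilon>0$. Interpolation gives $\|f\|_n\le Cr^{1/2}$.

Lemma 6.1(iii) now gives

$$\|f+G(g)\|_n\le Cr^{1/2}+Cr^\eta\varepsilon_0\le\varepsilon_0\qquad(g\in\mathcal B)$$

for small $r$. All iterates stay in $\mathcal B$, and the last two paragraphs of the proof of Theorem 6.2 apply. $\square$

## 7. Prices that cannot be fitted

For European options, a mixture of two nondegenerate models is again reproduced by a local volatility [14]. The next theorem shows that this fails for American puts.

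**THEOREM 7.1.** *Let $r>0$, $0<T_1<T_2$, and $Z=e^{-rT_1}$.*

(i) *For every $a\in\mathcal A$ and $K\ge1$,*

$$P(T_2,K)\le P(T_1,1)+\max\{K-Z,\ P(T_2,1)+Z(K-1)\}. \tag{7.1}$$

(ii) *If $Z\ge4/5$, there is a mixture of two Black–Scholes models, with positive piecewise constant volatilities, for which every $a\in\mathcal A$ misses at least one of the prices $P(T_1,1)$, $P(T_2,1)$, $P(T_2,2)$ by at least $(1-Z)/7$.*

(iii) *If $Z\ge4/5$, some smooth surface satisfying* (1.3) *on $[T_1,T_2]\times[1,2]$ is not generated by any $a\in\mathcal A$.*

*Proof.* (i) Let $\psi_K(S)$ be the value at time $T_1$ of the put $(T_2,K)$, and put $v=\psi_K(1)$. Since $-1\le\psi_K'\le0$,

$$v-(S-1)^+\le\psi_K(S)\le v+(1-S)^+.$$

By dynamic programming, $P(T_2,K)$ is the value of a stopping problem on $[0,T_1]$. Its reward is $e^{-r\tau}(K-S_\tau)^+$ before $T_1$ and $Z\psi_K(S_{T_1})$ at $T_1$.

If $Z(v+1)\le K$, both rewards are at most $K-Z+e^{-r\tau}(1-S_\tau)^+$. Hence $P(T_2,K)\le K-Z+P(T_1,1)$.

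If $Z(v+1)>K$, then

$$Y:=Z\psi_K(S_{T_1})+Z(1-S_{T_1})^+\ge(K-ZS_{T_1})^+.$$

Jensen's inequality gives $\mathbb E[Y\mid\mathcal F_\tau]\ge(K-e^{-r\tau}S_\tau)^+$, so this conditional expectation dominates both rewards. Using $\psi_K\le\psi_1+K-1$, we obtain

$$P(T_2,K)\le\mathbb EY\le P(T_2,1)+Z(K-1)+P(T_1,1).$$

(ii) Toss a fair coin independently of $W$. On heads, let the volatility be $\delta$ throughout. On tails, let it be $2\delta$ until $T_1$ and $1/\delta$ afterwards. The discounted stock is a continuous martingale. Its quadratic variation reveals the coin immediately, so each put price is the average of the two conditional prices.

Let $\delta\to0$. On heads, the prices tend to $(K-1)^+$. On tails, the same holds at maturity $T_1$. Shortly after $T_1$ the stock then tends to zero in probability, so the price at maturity $T_2$ tends to $\max(K-1,ZK)$. Therefore

$$P(T_1,1)\to0,\qquad P(T_2,1)\to Z/2,\qquad P(T_2,2)\to1/2+Z.$$

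For $K=2$, the right-hand side of (7.1) tends to $\max(2-Z,3Z/2)=3Z/2$. The violation thus tends to $(1-Z)/2$. Changing each price by at most $\epsilon$ changes the violation by at most $3\epsilon$. This proves (ii) for small $\delta$.

(iii) Mix the surface from (ii) with a small proportion of a zero-rate Black–Scholes surface, and mollify at a sufficiently small scale. The result is smooth, satisfies (1.3) on the rectangle, and still violates (7.1). $\square$

For every $r>0$, the condition $Z\ge4/5$ can be met by choosing $T_1$ small. For the quotes in (ii), a least-squares misfit over $\mathcal A$ stays bounded away from zero, whatever regularization or bounds on the volatility are used.

## 8. Remaining questions

The thresholds in Theorems 6.2 and 6.4 are not explicit, and the theorems do not characterize all attainable surfaces at a given rate. Theorem 7.1 shows that such a characterization must involve nonconvex conditions linking different maturities.

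The quoted set is compact. It excludes maturity zero and the strikes at which immediate exercise is optimal. Outside $\operatorname{supp}\chi$ the European prices are those of the reference model, and uniqueness is asserted only for the fixed point in $\mathcal B$. Dividends are not treated.
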